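# Social Power Turnover in the Single-Timescale DeGroot–Friedkin Model: An $n\ln n$ Law for Doubly-Stochastic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much social power can change hands before a group of $n$ individuals settles. We call the sum of all gains in power along a trajectory its turnover. Over an irreducible doubly-stochastic network, the DeGroot–Friedkin (DF) model and its single-timescale variant have the same limit, and the turnover of the DF model is less than one. We prove that the worst-case turnover of the single-timescale model, over all doubly-stochastic networks and all initial conditions, is $(1+o(1))\,n\ln n$. The directed ring is asymptotically extremal. If a doubly-stochastic network decomposes into cycles of length at most $\ell$, the turnover is at most $n\ln\ell+O(n\sqrt{\ln\ell})$, however small its weights are. The starting point is a speed limit: over a doubly-stochastic network, if nobody starts with more than half of the power, then nobody gains more than $1/(t+3)$ in round $t$. Over an arbitrary network, provided that all self-weights stay below a constant smaller than $1/2$, the turnover of round $t$ is $O(n/t)$.

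## I. Introduction

*Problem description and motivation.* In the DF model [2], individuals reassess their social power after reaching consensus on an issue. In the single-timescale DF model of Jia, Friedkin and Bullo [1], proposed independently by Xu, Liu and Başar [3], they do so after every round of discussion. The two models have the same equilibria over irreducible networks. However, the simulations in [1] show that the single-timescale trajectories are less monotonic.

This article measures that difference. The group holds one unit of power, so at most one unit changes hands if every self-weight moves monotonically. How many times can this unit be redistributed when the timescales are merged? Is there a bound that depends on the size of the group alone?

*Literature review.* Convergence of the single-timescale model over doubly-stochastic networks is proved in [3], and exponential rates are given in [4]. A continuous-time version is analyzed in [5], [6]. Contraction arguments appear in [7] for the DF model and in [8] for related nonlinear Markov chains. Convergence rates deteriorate as weights tend to zero, so summing them gives no uniform bound on turnover. The closest notion known to us is Chazelle's total $s$-energy [9], [10]. Its bounds depend on a lower bound for the weights, whereas here both interpersonal weights and self-weights may be arbitrarily small. To our knowledge, the turnover of social power has not been studied.

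We borrow three ideas. Our speed limit is a network counterpart of Oleinik's one-sided estimate for conservation laws [11], whose versions for one-dimensional difference schemes go back to [12], [13]. The sum of pairwise distances serves as a potential for linear averaging in [14]. Our lower bound uses Hopf's minimum formula and exponential transformation [15]; logarithmic error bounds for that formula are known in the viscous setting [16].

*Statement of contributions.* Section II defines turnover. Section III treats doubly-stochastic networks. Theorem III.1 gives the speed limit when nobody initially holds a majority. Theorem III.2, the main result, covers all initial conditions and determines the worst-case turnover, including its leading constant. Lemma III.3 gives the comparison with the DF model. Section IV treats row-stochastic networks under the assumption that self-weights stay uniformly below $1/2$; there our bound on the total turnover depends logarithmically on the weights. Section V concludes, and the proofs are in the Appendices.

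## II. The single-timescale DF model and its turnover

Consider $n\ge3$ individuals and a constant *relative interaction matrix* $C=(c_{ij})$, which is always row-stochastic with zero diagonal. The self-weights $x(t)$ lie in the simplex $\Delta_n$. Opinions are averaged with the influence matrix $W(x)=\operatorname{diag}(x)+(I-\operatorname{diag}(x))C$, and the single-timescale DF model is $x(t+1)=W(x(t))^\top x(t)$. With $f(a)=a-a^2$, and with products and functions of vectors taken entrywise, this reads
$$x(t+1)=x(t)^2+C^\top f(x(t)).\tag{1}$$

If $C$ is irreducible, let $c\in\Delta_n$ be its vector of eigenvector centrality scores, so that $C^\top c=c$. The DF model fixes the vertices of $\Delta_n$ and is otherwise given by
$$x_i(t+1)=\frac{c_i/(1-x_i(t))}{\sum_j c_j/(1-x_j(t))}.\tag{2}$$

We write $a^\pm=\max\{\pm a,0\}$. The letter $K$ denotes a positive absolute constant, which may change between occurrences.

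**Definition II.1 (Turnover).** For $t\ge1$, let $v(t)=x(t)-x(t-1)$. The *turnover of round $t$* and the *total turnover* are
$$\tau(t)=\sum_i v_i(t)^+=\tfrac12\|v(t)\|_1,\qquad \mathcal T=\sum_{t\ge1}\tau(t).$$

By Birkhoff's theorem, a doubly-stochastic matrix is a nonnegative combination of adjacency matrices of simple directed cycles.

**Definition II.2 (Cycle length).** For doubly-stochastic $C$, let $\ell(C)$ be the least $\ell$ for which such a combination exists with all cycles of length at most $\ell$.

Thus $2\le\ell(C)\le n$, and $\ell(C)=2$ exactly when $C$ is symmetric. The *directed ring*, with $c_{i,i+1}=1$ and indices modulo $n$, has $\ell(C)=n$.

## III. Turnover over doubly-stochastic influence networks

### A. A speed limit for individual gains

**Theorem III.1 (Speed limit).** Consider the system (1) with $C$ doubly-stochastic and $x_i(0)\le1/2$ for all $i$. Then
$$x_i(t)-x_i(t-1)\le\frac1{t+3}\qquad\text{for all } i \text{ and all } t\ge1 .$$

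The bound is asymptotically exact. On the directed ring with $x(0)=(\frac12,\frac12,0,\dots,0)$, the gain of individual $t+2$ in round $t\le n-2$ is the $t$-th iterate of $f$ at $1/2$, which is asymptotic to $1/t$.

### B. Total turnover

The speed limit is not summable in $t$. Nevertheless, the total turnover admits a bound that involves neither the weights nor the initial condition.

**Theorem III.2 (Worst-case turnover).** The system (1) has the following properties.

(i) (**Upper bound:**) For every doubly-stochastic $C$, irreducible or not, and every $x(0)\in\Delta_n$,
$$\mathcal T\le n\ln\ell+Kn\sqrt{\ln\ell},\qquad \ell=\ell(C).$$

(ii) (**Lower bound:**) If $\ell\ge3$ divides $n$ and $C$ consists of $n/\ell$ disjoint directed rings of length $\ell$, then some $x(0)\in\Delta_n$ with entries in $(0,2/n)$ gives
$$\mathcal T\ge n\ln\ell-\tfrac12 n\ln\ln\ell-Kn .$$

In particular, the supremum of $\mathcal T$ over all doubly-stochastic $C$ and all $x(0)\in\Delta_n$ is $(1+o(1))\,n\ln n$.

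The proof of (i) has the following outline. Up to lower-order terms, individual $i$ gains power only while $t\,x_i(t)$ lies between $1$ and $\ell^2$, and she then gains at most $1/(2t)$ per round. This gives $\frac12\ln\ell^2$ per individual. The proof of (ii) constructs a sawtooth profile whose teeth merge at successive scales, so that almost everyone gains at this rate throughout.

**Lemma III.3 (Comparison with the DF model).** If $C$ is irreducible and doubly-stochastic, then every trajectory of the DF model (2) has $\mathcal T\le1-1/n$.

**Remark 1 (Irreducible examples).** For $\ell<n$ the network in (ii) is reducible. Mixing it with a small multiple of the uniformly weighted complete graph makes it irreducible and keeps $\ell(C)\le\ell$. The lower bound persists, because partial sums of $\mathcal T$ are continuous in $C$.

### Examples on doubly-stochastic networks

*a) Symmetric networks.* Theorem III.2 gives $\mathcal T\le Kn$, and this order is attained. Take the uniformly weighted complete bipartite graph with two sides of size $n/2$, and spread all power evenly over one side. In each round the difference between the sides is multiplied by $-(1-4/n)$. Summing the geometric series gives $\mathcal T=(n-2)/4$.

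*b) The directed ring.* The linearization of (1) at the democratic state has the eigenvalue $\frac2n+(1-\frac2n)e^{2\pi \mathrm i/n}$, of modulus $1-\Theta(n^{-3})$. For a sinusoidal perturbation of amplitude $1/n$, it predicts a transient of order $n^3$ and a turnover of order $n^2$. The nonlinear system is much better damped. Its turnover is $O(n\ln n)$. Moreover, on the ring the range of the entries of $f(x(t))$ is at most $\tau(t+1)$. Hence, if all $x_i(0)\le1/3$, Theorem III.1 gives $\|x(t)-\frac1n\mathbf 1\|_1\le3n^2/t$.

## IV. Turnover over row-stochastic influence networks

In a general network one individual may collect the gains of many others. The speed limit survives in aggregate form.

**Theorem IV.1 (Turnover with row-stochastic interactions).** Consider a trajectory of (1) with $x_i(t)\le\beta<1/2$ for all $i$ and $t$, and let $r=1-2\beta$.

(i) (**Turnover per round:**) For every $C$, irreducible or not, $\tau(t)\le 4n/(r^2t)$ for all $t\ge1$.

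(ii) (**Total turnover:**) If $C$ is irreducible and $\varepsilon=\min\{c_ic_{ij}: c_{ij}>0\}$, then
$$\mathcal T\le \frac{Kn}{r^2}\ln\frac1{r\varepsilon}.$$

**Remark 2 (The assumption on the trajectory).** The assumption holds if all $x_i(0)$ and all $c_{ij}$ are at most $\beta$, since then, inductively, $x_i(t+1)\le x_i(t)^2+\beta(1-x_i(t))\le\beta$. For example, take a connected undirected graph of minimum degree at least three, in which everyone weights her neighbors equally. Then $\varepsilon\ge n^{-2}$, so $\mathcal T\le Kn\ln n$ whenever all $x_i(0)\le1/3$.

## V. Conclusion

Over irreducible doubly-stochastic networks, merging the timescales of opinion formation and reflected appraisal preserves the democratic limit but raises the worst-case turnover from less than one to $(1+o(1))\,n\ln n$. The logarithmic factor requires long directed cycles.

Our results for row-stochastic networks are less complete. We do not know whether the dependence on $\varepsilon$, or the assumption that self-weights stay below $1/2$, can be removed from the bound on the total turnover.

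## Appendix A. Preliminary estimates and proof of Theorem III.1

Let $P=C^\top=(p_{ij})$, $s(t)=x(t)+x(t-1)$ and $g(t)=f(x(t))-f(x(t-1))$. We often omit the argument $t$, and a prime denotes the value at $t+1$. From (1),
$$v=(P-I)f(x(t-1)),\quad g=(1-s)v,\quad v'=sv+Pg,\quad s'=s+v+v',\quad |v|\le s.\tag{3}$$
Other notation is local to each appendix.

**Lemma A.1.** Let $C$ be doubly-stochastic.

(i) For each $k$, the sum of the $k$ largest entries of $x(t)$ is nonincreasing in $t$.

(ii) With $f_i=f(x_i(t-1))$, we have $\sum_{t\ge1}\sum_{i,j}p_{ij}|f_j-f_i-v_i|\le2n$.

(iii) If $h\ge0$, $h(0)=0$, and $h(z)/z$ is bounded and nonincreasing on $(0,\infty)$, then
$$\sum_{t\ge1}\frac1t\sum_i h(t\,x_i(t))\le n\int_0^\infty h(z)\frac{dz}z .$$

*Proof.* Let $x=x(t-1)$, and write $f$ for the vector $(f_i)$. Since $f_i-f_j=(x_i-x_j)(1-x_i-x_j)$, one permutation sorts $x$, $x^2$ and $f$. Now $x=x^2+f$ and $x(t)=x^2+Pf$. Multiplication by $P$ does not increase the sum of the $k$ largest entries, and (i) follows.

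For (ii), let $\Psi(y)=\sum_{i,j}|y_i-y_j|$. The common ordering gives $\Psi(x)=\Psi(x^2)+\Psi(f)$. Applying Jensen's inequality separately to the terms $i\ne k$ and $i=k$,
$$\Psi(f)=\sum_{i,k}\sum_{j,l}p_{ij}p_{kl}|f_j-f_l|\ge\Psi(Pf)+\sum_{i,j}p_{ij}|f_j-(Pf)_i| .$$
Here $(Pf)_i=f_i+v_i$. As $\Psi(x(t))\le\Psi(x^2)+\Psi(Pf)$, the last sum is at most $\Psi(x(t-1))-\Psi(x(t))$. Finally, $\Psi(x(0))\le2n$.

For (iii), the function $\phi(z)=\int_0^zh(u)\,du/u$ is concave, so $\sum_i\phi((t-1)x_i(t))\ge\sum_i\phi((t-1)x_i(t-1))$ by the majorization in (i). Also $h(tx_i(t))/t\le\phi(tx_i(t))-\phi((t-1)x_i(t))$. The sum over $t$ therefore telescopes to at most $n\phi(\infty)$. ∎

For doubly-stochastic $C$, the tangent-line inequality for the concave function $f$ gives
$$v_i(t)\le\bigl(1-2x_i(t-1)\bigr)\bigl((Px(t-1))_i-x_i(t-1)\bigr).\tag{4}$$

**Lemma A.2.** Let $C$ be doubly-stochastic and $M,\rho\ge0$. If $x_i(t-1),x_i(t)\le1/2$, $v_i\le M$ and $(Pg)_i\le M(1-(Ps)_i)+\rho$, then $v_i'\le(M+\rho)/(1+M)$.

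*Proof.* Assume $v_i'>0$. By (4), $(Px(t))_i\ge x_i(t)+v_i'$. If $v_i>0$, then (4) also gives $(Px(t-1))_i\ge x_i(t-1)$. Hence $(Ps)_i\ge s_i+v_i'$, and (3) yields
$$v_i'\le s_iM+M(1-s_i-v_i')+\rho=M(1-v_i')+\rho .$$
If $v_i\le0$, the same bound follows from $v_i'\le(Pg)_i$ and $(Ps)_i\ge v_i'$. ∎

*Proof of Theorem III.1.* By Lemma A.1(i), all self-weights stay at most $1/2$. We have $v_i(1)\le\max f=1/4$. If all $v_j\le M$, then $g_j\le M(1-s_j)$, so Lemma A.2 with $\rho=0$ gives $v_i'\le M/(1+M)$. The theorem follows by induction. ∎

The next lemma holds for row-stochastic $C$.

**Lemma A.3.** Let $c$ be any positive vector with $Pc=c$. Put $q_j=g_j^+/c_j$ and $e_j=(1-s_j)(v_j^+)^2/c_j$. If $x_i(t-1),x_i(t)<1/2$, then
$$e_i'\le e_i-c_iq_i^2+\sum_jp_{ij}c_j\bigl[q_j^2-s_i(q_i-q_j)^2\bigr].$$

*Proof.* Let $w=s_iv_i^++\sum_jp_{ij}c_jq_j$. Then $(1-s_i)w/c_i$ is the average of the numbers $s_iq_i+(1-s_i)q_j$ with weights $p_{ij}c_j/c_i$. Their squares equal
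$$s_iq_i^2+(1-s_i)q_j^2-s_i(1-s_i)(q_i-q_j)^2 .$$
Since $e_i=c_iq_i^2/(1-s_i)$, Jensen's inequality shows that $(1-s_i)w^2/c_i$ is at most the right-hand side of the claim.

It remains to prove $(1-s_i')u^2\le(1-s_i)w^2$ when $u=v_i'>0$. By (3), $w\ge u+s_iv_i^-$, and so
$$(1-s_i)w^2-(1-s_i')u^2\ge2s_i(1-s_i)v_i^-u+(v_i+u)u^2 .$$
This is nonnegative if $v_i+u\ge0$. Otherwise $u<v_i^-$, and $1-s_i=1-2x_i(t-1)+v_i^-$ gives $v_i^-\le\min\{s_i,1-s_i\}\le2s_i(1-s_i)$. The right-hand side is then at least $v_i^-u^2+v_iu^2=0$. ∎

## Appendix B. Proof of Theorem III.2(i)

### Step 1: Individuals with large power

We may discard initial rounds of total turnover at most $K$ and restart the clock. We claim that, after doing so, either no rounds remain, or there are a labeling and a time $t_*\in\{0,1,\dots,\infty\}$ with the following properties, where $\eta=2-p_{12}-p_{21}$.

- **(a)** All self-weights are at most $0.48$ for $t\ge t_*$.
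- **(b)** If $t_*>0$, then for $t\le t_*$ we have $x_1,x_2\in[0.36,0.52]$, $x_j\le0.12$ for $j\ge3$, and $\eta t\le2$.
- **(c)** We have $|v_1|,|v_2|\le9/t$ for $t\le t_*+1$. Individuals 1 and 2 gain at most one unit in total during the rounds $t\le t_*$.

Let $a(t)\ge b(t)$ be the two largest entries of $x(t)$, and let $m=1-a-b$. By Lemma A.1(i), $a$ is nonincreasing and $m$ is nondecreasing. In one round the leader moves to at most $a^2+f(b)$, and anyone else to at most $b^2+f(a)$. Hence
$$a'\le a-(a-b)\min\{m,a+b\}.\tag{5}$$

While $a>0.52$ the leader does not change, because $0.48^2+1/4<0.52$. Label her 1, let $j=2$ maximize $p_{1j}$, and put $\nu=1-x_1-x_2$. Since $p_{1j}\le1/2$ for $j\ge3$,
$$-v_1'=\sum_jp_{1j}(x_1-x_j)(1-x_1-x_j)\ge0.04\sum_{j\ne1}(1-p_{1j})x_j\ge0.02\,\nu .$$
Thus the sum of $\nu$ over these times is at most $50$. As $\tau'\le-v_1'+\nu+\nu'$, these rounds have total turnover at most $102$. Discard them, so that $a\le0.52$ from now on.

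Let $t_*$ be the first time at which $a\le0.48$. If $t_*\le108$, discard $t_*$ more rounds; the claim then holds with $t_*=0$. Suppose that $t_*>108$. If $t<t_*$ and $m\ge0.1$, then $a-b=2a-1+m\ge0.06$, so $a$ drops by at least $0.006$ by (5). Therefore $m<0.1$ for $t\le t_*-8$.

Relabel the two largest entries of $x(0)$ as 1 and 2, and again put $\nu=1-x_1-x_2$. These two remain the largest for $t\le t_*-8$, because then $b>0.38$, while an entry below $0.1$ moves to at most $0.26$. We have
$$\nu'-\nu=(1-p_{21})f(x_1)+(1-p_{12})f(x_2)-\sum_{j\ge3}(p_{1j}+p_{2j})f(x_j).$$
This is always at most $\eta/4$. If $\nu\le0.12$, then $x_1,x_2\in[0.36,0.52]$ and $f(x_1),f(x_2)\ge0.23$, so it is at least $\eta/10$. It follows that $\eta(t_*-8)\le1$, with $\eta=0$ if $t_*=\infty$. Hence $\eta\le0.01$ and $\nu\le0.1+2\eta\le0.12$ for all $t\le t_*$. This proves (b).

During these rounds the leader gains nothing, and the second individual gains at most $f(a)-f(b)=(a-b)m\le a-a'$. This proves the second part of (c).

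For the first part, let $d=x_1-x_2$. Since $f(x_1)-f(x_2)=d\nu$,
$$|v_1'+d\nu|+|v_2'-d\nu|\le\eta/4,\qquad |d'|\le(1-2\nu)|d|+\eta/4 .$$
Let $2\le t\le t_*$. For $\lfloor t/2\rfloor\le u\le t$ we have $\nu(u)\ge\nu(0)+\eta t/30\ge\nu(t)/8$. Iterating from time $\lfloor t/2\rfloor$ gives
$$|d(t)|\,\nu(t)\le\nu(t)e^{-t\nu(t)/8}+\eta\le5/t .$$
Thus $|v_1'|,|v_2'|\le5.5/t\le9/(t+1)$. The first two rounds satisfy (c) trivially, and the claim is proved.

Define $R_t=\{3,\dots,n\}$ for $t\le t_*$ and $R_t=\{1,\dots,n\}$ for $t>t_*$. Every $i\in R_t$ has $x_i(t-1),x_i(t)\le0.48$.

### Step 2: A pointwise bound

For $i\in R_t$, put $\rho_i=6(p_{i1}+p_{i2})/t$ if $t\le t_*$, and $\rho_i=0$ otherwise. Since $\sum_{i\ge3}(p_{i1}+p_{i2})=\eta$, property (b) gives $\rho_i\le12/t^2$ and $\sum_tt\sum_{i\in R_t}\rho_i\le12$.

Let $0\le M\le10/t$. For $j\notin R_t$, (b) and (c) give $(1-s_j)(v_j-M)\le0.28\cdot19/t\le6/t$. Hence, for $i\in R_t$,
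$$(Pg)_i\le M(1-(Ps)_i)+\sum_{j\in R_t}p_{ij}(1-s_j)(v_j-M)^++\rho_i.\tag{6}$$
We deduce by induction that
$$v_i(t)\le10/t\qquad\text{for all } i \text{ and } t.\tag{7}$$
The case $t=1$ is trivial. For $i\notin R_t$, the step follows from (c). For $i\in R_t$, it follows from (6) with $M=10/t$ and Lemma A.2, because $(10/t+12/t^2)/(1+10/t)\le10/(t+1)$.

### Step 3: Gains in excess of $(1+\delta)/(2t)$

Fix $\delta\in(0,1]$. Put $\gamma=(1+\delta)/2$, $\mu=\gamma/t$, $r_i=(v_i-\mu)^+$ and $\bar r_i=(\mu-v_i)^+$. Let $\omega_i=(25\mu-s_i)^+\bar r_i$ if $r_i'>0$, and $\omega_i=0$ otherwise. We claim that, for $i\in R_t$,
$$(1+\mu)r_i'\le(s_i-\mu)r_i+\sum_{j\in R_t}p_{ij}(1-s_j)r_j+\rho_i+\omega_i.\tag{8}$$
The right-hand side is nonnegative, since $r_i>0$ implies $s_i\ge v_i>\mu$. So assume $r_i'>0$. Applying (4) in rounds $t$ and $t+1$, with $1-2x_i\in[1/25,1]$, gives
$$(Ps)_i-s_i\ge v_i'+v_i^+-25v_i^-\ge v_i'+\mu+r_i-25\bar r_i .$$
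Insert this and (6), with $M=\mu$, into $v_i'=s_i(\mu+r_i-\bar r_i)+(Pg)_i$. We find that $(1+\mu)v_i'-\mu(1-\mu)$ is at most the right-hand side of (8). Since $\gamma\ge1/2$ implies $\mu(1-\mu)\le(1+\mu)\mu'$, inequality (8) follows.

If $\omega_i>0$, then $s_i<25\mu$ and $\bar r_i\le26\mu$, so $\omega_i\le650/t^2$. In that case also $1/2\le(t+1)x_i(t+1)\le60$, by (7) and $\mu'<v_i'\le x_i(t+1)\le s_i+v_i'$. Lemma A.1(iii) with $h(z)=z\mathbf 1_{\{z\le60\}}$ therefore gives $\sum_tt\sum_{i\in R_t}\omega_i\le Kn$.

Let $X(t)=\sum_{i\in R_t}r_i$. Sum (8) over $R_t$ and multiply by $t$:
$$(t+\gamma)X(t+1)\le(t-\gamma)X(t)+\chi(t),\qquad \chi\ge0,\qquad\sum_t\chi(t)\le Kn .$$
Here $\chi(t_*)$ includes the contribution of the two individuals who join $R_{t_*+1}$, which is at most $K$ by (c). Summing over $t$ and using $2\gamma-1=\delta$ and $X(1)\le1$, we obtain
$$\sum_tX(t)\le Kn/\delta.\tag{9}$$

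### Step 4: Neighbors have similar gains

Apply Lemma A.3 with $c=\mathbf 1$, so that $q=g^+$. Put
$$E=\sum_{i\in R_t}e_i,\qquad B=\sum_{i\in R_t}\sum_jp_{ij}s_i(q_i-q_j)^2,\qquad \mathcal T_N=\sum_{t\le N}\tau(t).$$
Summing the lemma over $R_t$ gives $E'\le E-B+\zeta$, where $\zeta$ accounts for individuals 1 and 2. By (c), we may take $\zeta(t)=81\eta/t^2$ for $t\le t_*$, with an additional $162/t^2$ at $t=t_*$, and $\zeta=0$ afterwards. Thus $\sum_tt^2\zeta(t)\le K$. By (7), $0\le E\le10\tau/t$. Summation by parts yields
$$\sum_{t\le N}t^2B(t)\le\sum_{t\le N}(2t-1)E(t)+K\le20\,\mathcal T_N+K.\tag{10}$$

### Step 5: Late gains

Let $Z=1000\,\ell^2/\delta$. Call $i\in R_t$ *late* in round $t$ if $t\,x_i(t)>Z$. Decompose $P$ into cycles $\Gamma$ of length at most $\ell$, with coefficients $\lambda_\Gamma$. Then $\sum_{\Gamma\ni i}\lambda_\Gamma=1$ for each $i$.

Fix a round $t$ and a cycle $\Gamma$ that contains a late individual. Let $i^*$ be the successor of $i$ on $\Gamma$, so that $p_{ii^*}>0$, and let $f_i=f(x_i(t-1))$. Define
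$$V=\sum_{i\in\Gamma}v_i^+,\qquad D=\sum_{i\in\Gamma}|f_{i^*}-f_i-v_i|,\qquad Q=\sum_{i\in\Gamma\cap R_t}s_i(q_i-q_{i^*})^2 .$$
With $h(z)=\min\{z/Z,Z/z\}$, we claim that
$$V\le50D+\delta t^2Q+\frac Kt\sum_{i\in\Gamma}h(t\,x_i(t)).\tag{11}$$

We may assume $D<V/50$. The range of the $f_i$ on $\Gamma$ is then at most $\sum_{i\in\Gamma}(f_{i^*}-f_i)^+\le V+D\le2V$, and consequently $|v_i|\le3V$ on $\Gamma$.

Let $\theta=\max_{i\in\Gamma}x_i(t)>Z/t$. By (7), $V\le10\ell/t\le\theta/200$. Hence the range of the $f_i$ on $\Gamma$ is at most $0.01$, and (b) shows that $\Gamma\subset R_t$. An individual attaining $\theta$ has $f_i\ge(\theta-V)/2$. Therefore every $i\in\Gamma$ satisfies
$$s_i\ge x_i(t)\ge f_i+v_i\ge(\theta-V)/2-5V\ge\theta/3 .$$

The differences $f_{i^*}-f_i$ sum to zero, so $\sum_{i\in\Gamma}v_i\le D$ and $\min_\Gamma q_i\le V/(50|\Gamma|)$. On the other hand, $1-s_i\ge1/25$ gives $\max_\Gamma q_i\ge V/(25|\Gamma|)$. By the Cauchy–Schwarz inequality, $Q\ge\theta V^2/(7500|\Gamma|^3)$. The inequality of arithmetic and geometric means now gives
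$$V\le\delta t^2Q+\frac{K|\Gamma|^3}{\delta t^2\theta}\le\delta t^2Q+\frac{K|\Gamma|}{t}\cdot\frac{Z}{t\theta}.$$
Since $t\theta>Z$, we have $Z/(t\theta)\le3h(z)$ for all $z\in[t\theta/3,t\theta]$. This proves (11).

Multiply (11) by $\lambda_\Gamma$ and sum over such cycles and over $t\le N$. Lemma A.1(ii), inequality (10) and Lemma A.1(iii) bound the three terms, and we obtain
$$\sum_{t\le N}\ \sum_{i\text{ late}}v_i(t)^+\le20\delta\,\mathcal T_N+Kn.\tag{12}$$

### Step 6: Conclusion

If $i\in R_t$ is not late, use $v_i^+\le\min\{x_i(t),\mu\}+r_i$. By Lemma A.1(iii) with $h(z)=\min\{z,\gamma\}\mathbf 1_{\{z\le Z\}}$, the first terms sum to at most $n\gamma(1+\ln(Z/\gamma))$. Adding (9), (12) and the gains in (c),
$$(1-20\delta)\,\mathcal T_N\le(1+\delta)\,n\ln\ell+Kn/\delta .$$
Choose $\delta=1/(50\sqrt{\ln\ell})$, so that $20\delta<1/2$, and let $N\to\infty$. ∎

## Appendix C. Proof of Theorem III.2(ii)

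By enlarging $K$, we may assume $\ell\ge5$. We give all rings the same initial condition and study one of them. Let $\kappa=2/n$ and $\xi_k(t)=x_{t-k}(t)$ for $k\in\mathbb Z$, with indices of $x$ taken modulo $\ell$. Then $\xi_k'=f(\xi_k)+\xi_{k-1}^2$.

We can therefore write $\xi_k=U_k-U_{k-1}$, where $U'=SU$ and $(SU)_k=U_k-(U_k-U_{k-1})^2$. The class $\mathcal L$ of sequences with increments in $[0,\kappa]$ is invariant under $S$. On this class,
$$(SU)_k=\min_{0\le q\le\kappa}\bigl\{(1-2q)U_k+2qU_{k-1}+q^2\bigr\}.\tag{13}$$
Thus $S$ preserves order on $\mathcal L$. It also commutes with shifts and with adding constants.

### Step 1: Approximation by Hopf's formula

Let $U(0)\in\mathcal L$ and $H_k(t)=\min_{y\in\mathbb Z}\{U_y(0)+(k-y)^2/(4t)\}$. We prove that, for $\sigma=t/n\ge1$,
$$|U_k(t)-H_k(t)|\le K\kappa\ln(4\sigma).\tag{14}$$

For the upper estimate, let $L_t(z)=\max_{0\le q\le\kappa}(qz-tq^2)$. Its restriction to $\mathbb Z$ lies in $\mathcal L$. For $t\ge1$, it is at most $z^2/(4t)$, and its derivative is Lipschitz with constant $1/(2t)$. The maximizer $q$ for $L_{t+1}(z)$ is also the maximizer for $L_t(z-2q)$, so $L_{t+1}(z)=L_t(z-2q)+q^2$. Using this $q$ in (13) and expanding around $z-2q$,
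$$(SL_t)(z)\le L_t(z-2q)+\frac{2q(1-2q)}{4t}+q^2\le L_{t+1}(z)+\frac{\kappa}{2t}.$$
Also $S^nL_0\le L_0\le L_n+2\kappa$. Hence $S^tL_0\le L_t+K\kappa\ln(4\sigma)$. Since $U_k(0)\le U_y(0)+L_0(k-y)$ for all $k$ and $y$, the upper estimate follows.

For the lower estimate, fix $k$ and $t$. Let $Y=\{k-\lceil2\kappa t\rceil,\dots,k\}$ and $q_y=\min\{\kappa,(k-y)/(2t)\}$. Define
$$V^y_j(u)=U_y(0)+q_y(j-y)-uq_y^2,\qquad V_j(u)=-\kappa\ln\sum_{y\in Y}e^{-V_j^y(u)/\kappa}.$$
We have $V_j(0)\le\min_yV_j^y(0)\le U_j(0)$: take $y=j$ if $j\in Y$, and the nearest endpoint of $Y$ otherwise.

Let $\mathbb E$ denote the average over $y$ with weights proportional to $e^{-V_j^y(u)/\kappa}$. The function $w\mapsto e^{\sqrt w}$ is concave on $[0,1]$, so Jensen's inequality gives
$$0\le V_j(u)-V_{j-1}(u)=\kappa\ln\mathbb E\,e^{q_y/\kappa}\le\sqrt{\mathbb E\,q_y^2},$$
$$V_j(u)-V_j(u+1)=\kappa\ln\mathbb E\,e^{q_y^2/\kappa}\ge\mathbb E\,q_y^2 .$$
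Thus $V(u)\in\mathcal L$ and $V(u+1)\le SV(u)$. By comparison,
$$U_k(t)\ge V_k(t)\ge\min_yV_k^y(t)-\kappa\ln|Y|\ge H_k(t)-\frac1{4t}-\kappa\ln(4\sigma+2),$$
where the last step uses $|k-y-2tq_y|\le1$. This proves (14).

### Step 2: The initial condition

For $j\ge0$, let $\mathcal G_j$ be the set of integers whose residue in $\{0,\dots,\ell-1\}$ is divisible by $2^j$. These sets decrease with $j$. Between consecutive points $a<b$ of $\mathcal G_j$, put $A_j(y)=(y-a)(b-y)$. Define
$$U_y(0)=\frac1n\Bigl(y+\frac14\sum_{j\ge0}2^{-3j/2}A_j(y)\Bigr).$$
Each $A_j$ is $\ell$-periodic and $2^j$-Lipschitz, and $\frac14\sum_j2^{-j/2}<1$. Hence the increments of $U(0)$ lie in $(0,2/n)$ and sum to $\ell/n$ over a period, as required.

Given $t\ge n$, let $j$ be the largest integer with $2^{3j/2}\le\sigma$. Consider the function minimized in $H_k(t)$. Its terms $A_i$ with $i<j$ are nonnegative and vanish on $\mathcal G_j$. The sum of all its other terms is concave between consecutive points of $\mathcal G_j$, because $2^{-3j/2}/(4n)\ge1/(4t)$. So the minimum is attained on $\mathcal G_j$.

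Let $y(k)$ be the smallest minimizer in $\mathcal G_j$. It is nondecreasing in $k$, and $y(k+\ell)=y(k)+\ell$. Its level sets cut the ring into at most
$$m=\lceil\ell/2^j\rceil\le1+2\ell\sigma^{-2/3}$$
arcs. On each arc, $H_k(t)-k^2/(4t)$ is affine in $k$.

### Step 3: Counting the gains

Let $d=\lceil\sqrt{\sigma\ln(4\sigma)}\rceil$, so that the error in (14) is at most $Kd^2/t$. Consider an arc $\{a,\dots,b\}$ with $b-a\ge2d$. By (14),
$$\frac{U_b-U_{b-d}}d-\frac{U_{a+d}-U_a}d\ge\frac{b-a-d}{2t}-\frac{Kd}t .$$
The two quotients are averages of $\xi_k$ over disjoint blocks at the two ends of the arc. Therefore
$$\sum_{k=a}^b(\xi_{k+1}-\xi_k)^+\ge\frac{b-a+1}{2t}-\frac{Kd}t .$$
This holds trivially for shorter arcs as well.

Since $v_{t-k}(t+1)=f(\xi_{k+1}(t))-f(\xi_k(t))$, its positive part is at least $(1-4/n)(\xi_{k+1}-\xi_k)^+$. Summing over the arcs of all $n/\ell$ rings,
$$\tau(t+1)\ge\Bigl(1-\frac4n\Bigr)\frac1{2\sigma}\Bigl[1-K\bigl(\ell^{-1}+\sigma^{-2/3}\bigr)\sqrt{\sigma\ln(4\sigma)}\Bigr].$$
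Sum over $n\le t\le n\ell^2/\ln\ell$. The main term contributes at least $\frac n2\ln(\ell^2/\ln\ell)-Kn$. The error contributes at most
$$Kn\int_1^{\ell^2/\ln\ell}\bigl(\ell^{-1}\sigma^{-1/2}+\sigma^{-7/6}\bigr)\sqrt{\ln(4\sigma)}\,d\sigma\le Kn .$$
This proves the lower bound. ∎

## Appendix D. Proof of Lemma III.3

Vertices are fixed, so assume that $x(0)$ is not a vertex. Here $c=\mathbf 1/n$, and (2) reads $x_i'=\alpha/(1-x_i)$ with $1/\alpha=\sum_k1/(1-x_k)$. For $i\ne j$,
$$x_i'-x_j'=\frac{\alpha\,(x_i-x_j)}{(1-x_i)(1-x_j)},\qquad 0<\frac{\alpha}{(1-x_i)(1-x_j)}\le\frac1{2-x_i-x_j}\le1 .$$
Hence $|v_i'-v_j'|=|x_i-x_j|-|x_i'-x_j'|$. Since $v_i'=\frac1n\sum_j(v_i'-v_j')$, we have $\tau'\le\frac1n\sum_{i<j}|v_i'-v_j'|$. The sum over $t$ telescopes to at most $\frac1n\sum_{i<j}|x_i(0)-x_j(0)|\le1-1/n$. ∎

## Appendix E. Proof of Theorem IV.1

*Statement (i).* Define positive vectors $G(t)$ by $G(1)=n\mathbf 1$ and
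$$G'+r(G')^2=(1-r)G+rPG .$$
This recursion preserves order, and $G(2)\le G(1)$ because $PG(1)\le n^2\mathbf 1$. Hence $G'\le G$ for all $t$, and the recursion gives $PG\le G'+(G')^2$. It follows that
$$\lambda G+(1-\lambda)PG\le G'+(G')^2\qquad\text{for }0\le\lambda\le1-r,\tag{15}$$
since this holds at both endpoints.

We show by induction that $g\le G$; the case $t=1$ is clear. Suppose $g_i'>0$. Then $0<g_i'\le v_i'$, and (3) gives
$$g_i'+(g_i')^2\le g_i'+(v_i')^2=(1-s_i-v_i)v_i' .$$
If $v_i\ge0$, this is at most $(1-s_i)v_i'=s_ig_i+(1-s_i)(Pg)_i$. If $v_i<0$, it equals $(1-2x_i(t))v_i'\le v_i'\le(Pg)_i$. Since $s_i\le1-r$, inequality (15) gives $g_i'\le G_i'$ in both cases.

Let $y=\frac rn\sum_iG_i$. The columns of $P$ sum to one, so $y'+(y')^2\le y$ by the Cauchy–Schwarz inequality. As $y(1)\le n$, this forces $y(n)\le1$. From then on $1/y'\ge1/y+1/2$, so $y(t)\le4/t$ for $t\ge2n$. Therefore $\tau\le\frac1r\sum_iG_i\le4n/(r^2t)$. For $t<2n$, use $\tau\le1$.

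*Statement (ii).* Let $u_i=f(x_i(t-1))/c_i$. Suppose that $c_{ij}>0$ and $u_i>u_j$, and let $A=\{k:u_k>u_j\}$. The flow $(c_kc_{kl})$ is balanced across every cut, so
$$\tau\ge-\sum_{k\in A}v_k=\sum_{k\in A,\ l\notin A}\bigl[c_kc_{kl}(u_k-u_j)+c_lc_{lk}(u_j-u_l)\bigr]\ge\varepsilon(u_i-u_j).$$
Following a path from the largest to the smallest entry of $u$ gives $\max u-\min u\le n\tau/\varepsilon$. Also $\max u\ge\sum_ic_iu_i\ge1/2$. By (i), for $t\ge t_1=\lceil16n^2/(r^2\varepsilon)\rceil$ we have $\min u\ge1/4$, and hence $s_i\ge c_i/4\ge\varepsilon/4$ for all $i$.

Sum Lemma A.3 over all $i$, and let $E=\sum_ie_i\le r^{-1}\max_iq_i^2$. Some $q_k$ vanishes, because $\sum_kv_k=0$. Applying the Cauchy–Schwarz inequality along a path from $k$ to the largest entry of $q$, we obtain, for $t\ge t_1$,
$$E'\le E-\frac{\varepsilon^2}{4n}\max_iq_i^2\le\Bigl(1-\frac{r\varepsilon^2}{4n}\Bigr)E .$$
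Moreover, $E(t_1)\le1/\varepsilon$ and $\tau^2\le E/r$.

Put $\Lambda=1/(r\varepsilon)$. Since $\varepsilon\le1/n$, we have $\Lambda\ge3$, $t_1\le17\Lambda^3$ and $\tau(t_1+k)\le\sqrt\Lambda\,e^{-k/(8\Lambda^3)}$. The rounds after $K\Lambda^4$ therefore contribute at most one unit. By (i), the earlier rounds contribute at most $Knr^{-2}\ln\Lambda$. ∎
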